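# A Short Convergence Proof for INTERACT in Decentralized Bilevel Learning over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang, Khanduri, Lu and Liu showed that their INTERACT algorithm solves decentralized nonconvex-strongly-convex bilevel problems at rate $\mathcal O(1/T)$. Their proof balances five coefficients in the decrease of a potential function. We give a proof that needs no potential function. It compares every agent with the inner solution at the network average, which reduces the analysis to two scalar inequalities. These give: i) the main theorem with its explicit constant, under a subset of the step-size conditions used in the original proof; and ii) the convergence rate of the variance-reduced algorithm SVR-INTERACT. We also show that two details present in the original proof, but missing from the printed theorem, are necessary.

## 1 Introduction

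In decentralized bilevel learning, a network of agents trains a shared parameter while each agent solves a private inner problem that depends on it. INTERACT [1] combines one inner gradient step with one outer gradient-tracking step. The main theorem of [1], Theorem 1 there, bounds the sum of the stationarity, consensus and inner errors by $\mathcal O(1/T)$ on average.

The difficulty is that these errors feed one another. In [1], agent $i$'s inner variable is compared with the inner solution at that agent's own outer iterate. Disagreement between agents moves this target, and a slow inner iteration amplifies the motion. The proof also retains a negative inner-gradient term to pay for the tracking error, and then tunes a potential function so that all terms balance.

We use the inner solution at the *average* outer iterate as the target. Disagreement then enters only through the inner gradient step, so it is multiplied by the inner step-size. This factor exactly cancels the amplification, and triangle inequalities suffice for the remaining error estimates. Our contributions are as follows.

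- We prove the $\mathcal O(1/T)$ rate from a geometric-series bound and the descent inequality. One further substitution gives the explicit constant of [1]. No lemma of [1] is assumed.
- The same steps give the rate and the geometrically small bias of SVR-INTERACT. For this second algorithm we do not reproduce the numerical constants of [1].
- The printed main theorem omits a step-size condition and a weight that its proof uses. We restore both, and show by examples that the statement is false without either one.

Section 2 discusses earlier work and Section 3 states the problem. Sections 4 and 5 treat the two algorithms, Section 6 gives the examples, and Section 7 concludes. The supporting lemmas are proved in the Appendix.

## 2 Related Work

**Table 1.** Ingredients of the two proofs for INTERACT.

| | Liu et al. [1] | This paper |
|---|---|---|
| Inner target | $y_i^*(x_{i,t})$ | $y_i^*(\bar x_t)$ |
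| Property of the inner step | co-coercivity | contraction |
| Lipschitz constants in the argument | $L_y,L_f,L_\ell,L_K$ | $L_y,L_f$ |
| Tuning parameters in the recursions | four | none |
| Closing argument | potential with five sign conditions | two scalar inequalities |
| Conditions on the outer step-size | ten | two for the rate, five for the constant |

**1) Bilevel Optimization Approaches:** The approximate hypergradient, its regularity and its sampled version come from Ghadimi and Wang [2]; see also [3]. Small-gain arguments for centralized bilevel methods appear in Cunis and Kolmanovsky [4], who prove asymptotic stability, and in Li, Pu, Chen and Wu [5], who prove a linear rate for strongly convex outer objectives. These are the closest bilevel precedents for our method.

**2) Decentralized Learning over Networks:** Bounding gradient tracking through norms of whole error sequences goes back to Xu et al. [6] and Nedić, Olshevsky and Shi [7]. Lemma 2 and the network estimate in Step 2 are standard tools of that approach. The view of a distributed method as a slow optimizer coupled to a fast stable system is developed in [8].

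Evaluating the inner solution at the average is customary when all agents share one inner problem [9]. Our observation is that, for private inner problems, this choice removes the need for the finer estimates of [1] without weakening its bound. Later works such as [10–12] analyze other decentralized bilevel algorithms, and we know of no shorter proof for INTERACT itself. The variance estimate in Lemma 3 is that of SARAH and SPIDER [13, 14].

## 3 System Model and Problem Formulation

There are $m$ agents. Agent $i$ holds functions $f_i,g_i:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$, each an average over $n$ local samples. The problem is

$$\min_x\ \ell(x)=\frac1m\sum_{i=1}^m f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_y g_i(x,y).$$

The agents communicate through a symmetric doubly stochastic matrix $M$ with $\lambda=\|M-\frac1m\mathbf 1\mathbf 1^\top\|<1$.

An iterate without an agent index is the stack of its $m$ local copies, and $M$ acts on stacks blockwise. For a stack $x$, let $\bar x$ be the average of its blocks and let $\hat x=x-\mathbf 1\otimes\bar x$. The map $x\mapsto\hat x$ is an orthogonal projection that commutes with $M$, and $\|M\hat x\|\le\lambda\|\hat x\|$.

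Communication complexity counts rounds of exchange between neighbors. Sample complexity counts single-sample oracle calls per agent.

## 4 The INTERACT Algorithm

### 4.1 Algorithm Description

Define the approximate hypergradient

$$h_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .$$

At time $t$, agent $i$ computes $p_{i,t}=h_i(x_{i,t},y_{i,t})$ and $v_{i,t}=\nabla_yg_i(x_{i,t},y_{i,t})$. All agents start at the same point, with $u_0=p_0$. For step-sizes $\alpha,\beta>0$, the updates are

$$x_{t+1}=Mx_t-\alpha u_t,\qquad y_{t+1}=y_t-\beta v_t,\qquad u_{t+1}=Mu_t+p_{t+1}-p_t. \tag{1}$$

Averaging (1) gives $\bar u_t=\bar p_t$ and $\bar x_{t+1}=\bar x_t-\alpha\bar u_t$.

### 4.2 Convergence Results of INTERACT

**1) Convergence Metric:** As in [1], put $y^*_{i,t}=y_i^*(x_{i,t})$ and

$$\mathfrak M_t=\mathbb E\big[\|\nabla\ell(\bar x_t)\|^2+\|\hat x_t\|^2+\|y_t-y_t^*\|^2\big].$$

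An iterate is $\epsilon$-stationary if $\mathfrak M_t\le\epsilon$. Expectations matter only in Section 5.

**2) Technical Assumptions:** These are the assumptions of [1]. We write the bound on the mixed Hessian as $\mu_gL_y$, with $L_y>0$.

**Assumption 1.** Each $g_i$ is twice continuously differentiable, with $\mu_gI\preceq\nabla^2_{yy}g_i\preceq L_gI$ for some $\mu_g>0$, and $\|\nabla^2_{xy}g_i\|\le\mu_gL_y$. The maps $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are Lipschitz with constants $L_{g_{xy}}$ and $L_{g_{yy}}$.

**Assumption 2.** The maps $\nabla_xf_i$ and $\nabla_yf_i$ are Lipschitz with constants $L_{f_x}$ and $L_{f_y}$. Moreover, $\|\nabla_yf_i\|\le C_{f_y}$ and $\ell^*=\inf\ell>-\infty$.

Throughout, we abbreviate

$$\delta=1-\lambda,\qquad \theta=\beta\mu_g,\qquad k=1+L_y .$$

**3) Supporting Lemmas:**

**Lemma 1.** *Each $h_i$ is $L_f$-Lipschitz for any*

$$L_f\ge L_{f_x}+L_yL_{f_y}+\frac{C_{f_y}L_{g_{xy}}}{\mu_g}+\frac{C_{f_y}L_yL_{g_{yy}}}{\mu_g}.$$

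*Each $y_i^*$ is $L_y$-Lipschitz, and $\nabla\ell(x)=\frac1m\sum_ih_i(x,y_i^*(x))$ is $kL_f$-Lipschitz.*

For a sequence $s=(s_t)$, define the norm $\|s\|_T=(\sum_{t=0}^T\mathbb E\|s_t\|^2)^{1/2}$. Let $(\Delta s)_t=s_t-s_{t-1}$, with $(\Delta s)_0=0$. Then $\|\Delta s\|_T\le2\|s\|_T$.

**Lemma 2.** *Let $0<\gamma\le1$. If nonnegative sequences satisfy $s_{t+1}\le(1-\gamma)s_t+\pi_t$ and $s_0$ is deterministic, then*

$$\|s\|_T\le\frac{s_0}{\sqrt{\gamma(2-\gamma)}}+\frac{\|\pi\|_T}{\gamma}.$$

**4) Main Theorem:** The explicit bound of [1] involves a constant $L_K\ge L_f$ and the quantities

$$r=\frac{\beta\mu_gL_g}{3(\mu_g+L_g)},\qquad w=\frac{\delta}{32(1+1/r)L_y^2},\qquad c=\min\Big\{\frac\delta4,\ 3rw,\ \frac\alpha2\Big\},$$

$$\mathfrak B_0=\ell(\bar x_0)+w\|y_0-y_0^*\|^2+\alpha\|\hat u_0\|^2 .$$

**Theorem 1 (Convergence of INTERACT).** *Let Assumptions 1 and 2 hold.*

*(a) If $\beta\le1/L_g$ and $\alpha\le\min\{\frac{\delta^2}{12kL_f},\frac{\theta}{2L_fL_y}\}$, then $\frac1{T+1}\sum_{t=0}^T\mathfrak M_t=\mathcal O(1/T)$.*

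*(b) If $\beta\le1/(\mu_g+L_g)$ and*

$$\alpha\le\min\Big\{\frac{\delta^2}{8},\ \frac{\delta^2}{32L_K^2},\ \frac{(1-r^2)\,r\,\delta^2}{32L_y^2L_K^2\beta(\mu_g+L_g)},\ \frac1{m\delta},\ \frac{9r^2mw}{L_f^2}\Big\}, \tag{2}$$

*then, for every $T\ge0$,*

$$\frac1{T+1}\sum_{t=0}^T\mathfrak M_t\le\frac{\mathfrak B_0-\ell^*}{c\,(T+1)} .$$

**Remark 1.** Part (b) is Theorem 1 of [1], read as in its proof, with five unneeded conditions on $\alpha$ removed. That proof differs from the printed statements in three places.

- It uses $\alpha\le\delta^2/8$ to bound its coefficient $C_5$, but the theorem omits this condition.
- Its potential carries the weight $w$, but the theorem prints weight $1$. When $w\le1$, part (b) implies the printed bound.
- It uses $L_f$ and $L_y$ as Lipschitz constants, although Lemma 1 of [1] gives these names to their squares. Here they may be any valid upper bounds.

Section 6 shows that the first two corrections are necessary. The Appendix checks that the step-sizes in (a) include those in (b).

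**Corollary 1.** *INTERACT reaches an $\epsilon$-stationary iterate with $\mathcal O(\epsilon^{-1})$ communication rounds and $\mathcal O(n\epsilon^{-1})$ samples per agent.*

This follows because each iteration uses $\mathcal O(1)$ rounds and $\mathcal O(n)$ samples.

### 4.3 Proof of the Convergence Results

Fix $T$ and write

$$G=\|\nabla\ell(\bar x)\|_T,\quad X=\|\hat x\|_T,\quad Y=\|y-y^*\|_T,\quad V=\|\bar u\|_T,\quad S=\alpha\sqrt m\,V .$$

Thus $\sum_{t\le T}\mathfrak M_t=G^2+X^2+Y^2$, and $S$ bounds $\|\Delta(\mathbf 1\otimes\bar x)\|_T$. The two key inequalities, (6) and (7) below, require only

$$\beta L_g\le1,\qquad \alpha kL_f\le\delta^2/12. \tag{3}$$

*Step 1) Inner Error.* Let $e_{i,t}=y_{i,t}-y_i^*(\bar x_t)$. The map $y\mapsto y-\beta\nabla_yg_i(\bar x_t,y)$ fixes $y_i^*(\bar x_t)$, and its Jacobian has norm at most $1-\theta$. Using $x_{i,t}$ in place of $\bar x_t$ changes its value by at most $\theta L_y\|\hat x_{i,t}\|$. In one iteration the target $y_i^*(\bar x_t)$ moves by at most $L_y\alpha\|\bar u_t\|$. Hence

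$$\|e_{t+1}\|\le(1-\theta)\|e_t\|+\theta L_y\|\hat x_t\|+L_y\alpha\sqrt m\,\|\bar u_t\| .$$

Lemma 2 gives $\|e\|_T\le a+L_yX+L_yS/\theta$, where $a=\|e_0\|/\sqrt{\theta(2-\theta)}$ and $e_0=y_0-y_0^*$. Also $Y\le\|e\|_T+L_yX$. A single quantity therefore controls these errors:

$$E:=a+\frac{L_y}{\theta}S+2kX\quad\text{satisfies}\quad X+\|e\|_T\le E,\qquad 2X+Y\le E. \tag{4}$$

*Step 2) Network Error.* Projecting (1) gives

$$\|\hat x_{t+1}\|\le\lambda\|\hat x_t\|+\alpha\|\hat u_t\|,\qquad \|\hat u_{t+1}\|\le\lambda\|\hat u_t\|+\|p_{t+1}-p_t\| .$$

Since $\hat x_0=0$, two applications of Lemma 2 yield

$$X\le b+\frac{\alpha}{\delta^2}\|\Delta p\|_T,\qquad b=\alpha\delta^{-3/2}\|\hat u_0\|. \tag{5}$$

We have $\|\Delta x\|_T\le S+2X$ and $\|\Delta y\|_T\le\beta L_gY\le Y$. So $\|\Delta p\|_T\le L_f(S+E)$ by Lemma 1 and (4). Now (3) and (5) give $2kX\le2kb+(S+E)/6$. Substituting this in the definition of $E$, we obtain

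$$E\le\frac65\Big[a+2kb+\Big(\frac{L_y}\theta+\frac16\Big)S\Big]. \tag{6}$$

*Step 3) Descent.* As $\nabla\ell$ is $kL_f$-Lipschitz,

$$\begin{aligned}\ell(\bar x_{t+1})-\ell(\bar x_t)&\le-\alpha\langle\nabla\ell(\bar x_t),\bar u_t\rangle+\tfrac12\alpha^2kL_f\|\bar u_t\|^2\\&=\tfrac\alpha2\big[\|\bar u_t-\nabla\ell(\bar x_t)\|^2-\|\nabla\ell(\bar x_t)\|^2-(1-\alpha kL_f)\|\bar u_t\|^2\big].\end{aligned}$$

The error $\bar u_t-\nabla\ell(\bar x_t)$ is the average over $i$ of $h_i(x_{i,t},y_{i,t})-h_i(\bar x_t,y_i^*(\bar x_t))$. By (4), its sequence norm is at most $L_fE/\sqrt m$. Put $D=\ell(\bar x_0)-\ell^*$. Summing over $t$ and using $\alpha kL_f\le1/5$ gives

$$G^2+\frac45V^2\le\frac{2D}{\alpha}+\frac{L_f^2E^2}{m}. \tag{7}$$

*Step 4) Proof of Part (a).* By (6) and the step-size conditions, $L_fE/\sqrt m\le R+\frac23V$, where $R=\frac65L_f(a+2kb)/\sqrt m$. Since $(R+\frac23V)^2\le3R^2+\frac23V^2$, inequality (7) gives

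$$G^2+\frac2{15}V^2\le\frac{2D}\alpha+3R^2. \tag{8}$$

Thus $G$ and $V$ are bounded independently of $T$, and so is $E$ by (6). Finally, $\sum_{t\le T}\mathfrak M_t\le G^2+E^2$ by (4). This proves (a).

*Step 5) Proof of Part (b).* It remains to insert the constants of [1] into (6) and (7). The condition on $\beta$ gives

$$r\le\frac{r}{\beta(\mu_g+L_g)}\le\frac1{12},\qquad \theta\le\frac{\mu_g}{\mu_g+L_g}\le\frac12,\qquad 3r\le\theta(1-\theta).$$

Multiplying the first bound in (2) by the second, and then by the third, gives $\alpha L_f\le\delta^2/16$ and $\alpha L_fL_y\le\delta^2/48$. So (3) holds.

Put $\rho=c+\alpha L_f^2/(2m)$. Since $c\le\alpha/2$, inequality (7) implies

$$c\sum_{t\le T}\mathfrak M_t\le\frac\alpha2G^2+cE^2\le D-\frac25\alpha V^2+\rho E^2. \tag{9}$$

By (2), we have $\rho\le3rw+\frac92r^2w\le\frac{27}8rw$ and $\rho\le\frac{\delta^2}{16}+\frac{\delta^2}{64}$. Together with $wL_y^2\le r\delta/32$, these give

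$$\sqrt\rho\,L_y\le\tfrac19\theta\sqrt\delta,\qquad \sqrt\rho\le\tfrac27\sqrt\delta .$$

Moreover, $a\le\|e_0\|/\sqrt{6r}$, $b\le\sqrt{\alpha/(8\delta)}\,\|\hat u_0\|$ and $S\le\sqrt{\alpha/\delta}\,V$. Hence (6) yields

$$\begin{aligned}\sqrt\rho\,E&\le\tfrac65\Big[\tfrac34\sqrt w\|e_0\|+\tfrac1{\sqrt2}\big(\tfrac27+\tfrac1{18}\big)\sqrt\alpha\|\hat u_0\|+\big(\tfrac19+\tfrac1{21}\big)\sqrt\alpha\,V\Big]\\&\le0.9\sqrt w\|e_0\|+0.3\sqrt\alpha\|\hat u_0\|+0.2\sqrt\alpha\,V .\end{aligned}$$

Because $0.9^2+0.3^2+0.2^2/0.4=1$, the Cauchy–Schwarz inequality gives

$$\rho E^2\le w\|e_0\|^2+\alpha\|\hat u_0\|^2+\tfrac25\alpha V^2 .$$

The right side of (9) is therefore at most $\mathfrak B_0-\ell^*$. ∎

## 5 The SVR-INTERACT Algorithm

### 5.1 Algorithm Description

Write $z=(x,y)$ and fix integers $K,q\ge1$. A sample $\xi$ consists of an index $J$, uniform on $\{0,\dots,K-1\}$, and uniform draws $\xi^0,\zeta^0,\dots,\zeta^{K-1}$ from the local data, all independent. Define

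$$h_i(z;\xi)=\nabla_xf_i(z;\xi^0)-\frac K{L_g}\nabla^2_{xy}g_i(z;\zeta^0)\prod_{j=1}^{J}\Big(I-\frac{\nabla^2_{yy}g_i(z;\zeta^j)}{L_g}\Big)\nabla_yf_i(z;\xi^0).$$

SVR-INTERACT runs (1), but computes $p_t$ and $v_t$ exactly only when $q$ divides $t$. At all other times each agent draws $q$ fresh independent samples and sets

$$p_{i,t}=p_{i,t-1}+\frac1q\sum_{j=1}^q\big[h_i(z_{i,t};\xi_j)-h_i(z_{i,t-1};\xi_j)\big].$$

It updates $v_{i,t}$ in the same way from sampled values of $\nabla_yg_i$.

### 5.2 Convergence Results of SVR-INTERACT

**Assumption 3.** The derivative bounds in Assumptions 1 and 2 hold for every sample.

The product in $h_i(\cdot\,;\xi)$ has at most $K+1$ bounded Lipschitz factors, and all but two have norm at most $1$. So we can choose $L_K\ge L_f$, of order at most $K^2$, such that

$$\mathbb E\|h_i(z;\xi)-h_i(z';\xi)\|^2\le L_K^2\|z-z'\|^2 .$$

Set

$$\sigma=L_yC_{f_y}(1-\mu_g/L_g)^K,\qquad B=\sigma\sqrt{m(T+1)},\qquad Z=\|\Delta x\|_T+\|\Delta y\|_T .$$

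Let $h(z)$ and $\nabla_yg(z)$ denote the sequences of stacked exact values along the iterates.

**Lemma 3.** *Under Assumptions 1–3,*

$$\|p-h(z)\|_T\le L_KZ+2B,\qquad \|\Delta p\|_T\le3L_KZ+2B,$$

$$\|v-\nabla_yg(z)\|_T\le\mu_gL_y\|\Delta x\|_T+L_g\|\Delta y\|_T .$$

**Theorem 2 (Convergence of SVR-INTERACT).** *Let Assumptions 1–3 hold, and put $\tau=\beta L_g$ and $L'=L_f+3\tau L_K$. Suppose that*

$$\beta\le\frac{\mu_g}{8L_g^2},\qquad \alpha\le\min\Big\{\frac{\delta^2}{18kL_K},\ \frac{\theta}{5L'L_y}\Big\}.$$

*Then*

$$\frac1{T+1}\sum_{t=0}^T\mathfrak M_t\le C\Big(\frac{\ell(\bar x_0)-\ell^*+\|y_0-y_0^*\|^2+\|\hat u_0\|^2}{T+1}+\sigma^2\Big),$$

*where $C$ is a fixed polynomial in $m,L_K,L_y,1/\alpha,1/\theta,1/\delta$. In particular, $C$ does not depend on $T$, $n$ or $q$.*

**Remark 2.** These step-sizes include those of [1, Theorem 2], after one inverted factor there is corrected; see the Appendix. We do not claim the numerical constants of that theorem. Their derivation treats an exactly computed $p_t$ as the mean of the sampled estimator, although the two differ by the bias.

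**Corollary 2.** *Take $q=\lceil\sqrt n\rceil$, the largest step-sizes allowed above, and a suitable $K=\mathcal O(\log(1/\epsilon))$. Up to powers of $\log(1/\epsilon)$, SVR-INTERACT needs $\mathcal O(\epsilon^{-1})$ rounds and $\mathcal O(n+\sqrt n\,\epsilon^{-1})$ samples per agent.*

Indeed, $C$ grows polynomially in $K$, $\sigma$ decays geometrically, and $q$ consecutive iterations use $\mathcal O(n+Kq^2)$ samples. Logarithmic factors also enter the bounds of [1], through $K$ and $L_K$.

### 5.3 Proof of the Convergence Results

We follow Section 4.3 with the same notation. All norms are finite because the data sets are finite. Note that $\tau\le\mu_g/(8L_g)\le1/8$.

*Step 1) Inner Error.* Let $N=\|v-\nabla_yg(z)\|_T/\mu_g$. The recursion for $\|e_t\|$ gains the term $\beta\|v_t-\nabla_yg(z_t)\|$. So the inequalities in (4) hold with

$$E:=a+L_yS/\theta+2kX+N .$$

We have $\|\Delta y\|_T\le\tau Y+\theta N\le2\tau E$. With Lemma 3, this gives

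$$Z\le S+2X+2\tau E,\qquad N\le L_y(S+2X)+E/4 .$$

*Step 2) Network Error.* By (5) and Lemma 3, $2X\le2b'+Z/(3k)$, where $b'=b+2\alpha B/\delta^2$. Therefore

$$Z\le\tfrac32S+3b'+3\tau E,\qquad 4kX\le6kb'+S+E/4 .$$

Since $E\le a+(L_y/\theta+L_y)S+4kX+E/4$, it follows that

$$E\le2\big[a+6kb'+(L_y/\theta+k)S\big]. \tag{10}$$

*Step 3) Descent.* The gradient error now satisfies

$$\sqrt m\,\|\bar u-\nabla\ell(\bar x)\|_T\le L_fE+L_KZ+2B\le L'E+L_K(\tfrac32S+3b')+2B .$$

Insert (10) and divide by $\sqrt m$. As $L'\le\frac{11}8L_K$, the coefficient of $V$ is at most

$$\frac{2\alpha L'L_y}{\theta}+\frac{17}4\alpha kL_K\le\frac25+\frac{17}{72}<\frac23 .$$

So the error is again at most $R+\frac23V$, this time with

$$R=\big[2L'(a+6kb')+3L_Kb'+2B\big]/\sqrt m .$$

The descent inequality gives (8) as before. By (8) and (10),

$$G^2+E^2\le C\big(D+\|e_0\|^2+\|\hat u_0\|^2+(T+1)\sigma^2\big)$$

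with $C$ as stated. Dividing by $T+1$ proves Theorem 2. ∎

## 6 Examples

We show that the first two corrections in Remark 1 are necessary. Take two agents with scalar variables, and let

$$g_i(x,y)=\frac{y^2}2,\qquad M=\begin{pmatrix}0.05&0.95\\0.95&0.05\end{pmatrix}.$$

Then $\delta=0.1$ and $\mu_g=L_g=1$, and $L_y>0$ may be arbitrarily small. In both examples $L_f=0.01$ and $L_K=0.01\sqrt2$ are valid constants, and $L_\ell=0.02$ is a Lipschitz constant for $\nabla\ell$.

The printed theorem bounds $\alpha$ by the last four entries of (2) and by

$$\frac1{4L_\ell},\qquad \frac1{4L_K}\sqrt{\frac\delta{2m}},\qquad \frac{m\delta}{4L_\ell},\qquad \frac\delta{4L_K},\qquad 1 .$$

For any fixed $\beta\le1/2$ and small enough $L_y$, all nine bounds are at least $1$.

**1) The Missing Step-Size Condition:** Let $f_1=x^2/200+x$ and $f_2=x^2/200-x$, with $\alpha=1$ and $\beta=1/2$. Eliminating $u_t$ from (1) shows that $s_t=x_{1,t}-x_{2,t}$ satisfies

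$$s_{t+2}+1.81s_{t+1}+0.8s_t=0,\qquad s_0=0,\quad s_1=-2 .$$

The characteristic polynomial equals $-0.01$ at $-1$ and $0.8$ at $0$. It thus has one root in $(-1,0)$ and one below $-1$. The initial values give both roots a nonzero coefficient, so $\mathfrak M_t\ge s_t^2/2\to\infty$.

**2) The Missing Weight:** Let $f_i=0$ and $y_0\ne0$, with $\alpha=\delta^2/8$ and $\beta=\alpha/4$. For small $L_y$ we have $c=\alpha/2$. Then

$$\sum_{t\ge0}\mathfrak M_t=\frac{\|y_0\|^2}{\beta(2-\beta)}>\frac{\|y_0\|^2}{c}.$$

For large $T$, this violates the bound with weight $1$ in place of $w$.

## 7 Conclusion

The convergence of INTERACT rests on two inequalities. The motion of the network average controls the local errors, by (6), and descent controls that motion, by (7). Measuring the inner error at the average makes the first inequality elementary. Variance reduction adds terms to both inequalities and leaves the argument unchanged.

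## Appendix A: Proofs of the Lemmas

**Proof of Lemma 1.** The three factors $\nabla^2_{xy}g_i$, $[\nabla^2_{yy}g_i]^{-1}$ and $\nabla_yf_i$ have norms at most $\mu_gL_y$, $1/\mu_g$ and $C_{f_y}$. They are Lipschitz with constants $L_{g_{xy}}$, $L_{g_{yy}}/\mu_g^2$ and $L_{f_y}$; for the inverse, use $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$. Changing one factor at a time gives the constant for $h_i$.

The implicit function theorem, applied to $\nabla_yg_i(x,y_i^*(x))=0$, shows that the transposed Jacobian of $y_i^*$ is $-\nabla^2_{xy}g_i[\nabla^2_{yy}g_i]^{-1}$. Its norm is at most $L_y$. The chain rule gives the formula for $\nabla\ell$, and composition gives its Lipschitz constant. ∎

**Proof of Lemma 2.** Unrolling gives $s_t\le(1-\gamma)^ts_0+\sum_{j=0}^{t-1}(1-\gamma)^j\pi_{t-1-j}$. Delaying a sequence does not increase $\|\cdot\|_T$. Apply the triangle inequality and sum the two geometric series. ∎

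**Proof of Lemma 3.** Let $\tilde h_i=\mathbb E\,h_i(\cdot\,;\xi)$, which is $L_K$-Lipschitz by Jensen's inequality. With $H=\nabla^2_{yy}g_i$, independence and a geometric sum give

$$\tilde h_i-h_i=\nabla^2_{xy}g_i\,H^{-1}(I-H/L_g)^K\nabla_yf_i .$$

Hence $\|\tilde h_i-h_i\|\le\sigma$.

For each $t$, let $s=q\lfloor t/q\rfloor$ and decompose

$$p_t=\tilde h(z_t)+\big[h(z_s)-\tilde h(z_s)\big]+\omega_t .$$

The bracketed sequence has norm at most $B$. The remainder $\omega_t$ is the sum of the centered minibatch increments at times $s+1,\dots,t$. These are martingale differences, each an average of $q$ conditionally independent terms. Therefore

$$\mathbb E\|\omega_t\|^2\le\frac{L_K^2}q\sum_{j=s+1}^t\mathbb E\|z_j-z_{j-1}\|^2 .$$

Each $j$ occurs for at most $q$ values of $t$, so $\|\omega\|_T\le L_KZ$. The first two claims now follow from the decomposition and the triangle inequality.

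The sampled inner gradient is unbiased, and its increment at time $j$ has norm at most $\mu_gL_y\|x_j-x_{j-1}\|+L_g\|y_j-y_{j-1}\|$. The same martingale estimate gives the third claim. ∎

## Appendix B: Comparison of Step-Sizes

This appendix supports Remarks 1 and 2. It is not used in the proofs.

**INTERACT.** Let $A_1,\dots,A_4$ be the four summands in Lemma 1. The proof in [1] takes $L_f=\sum_jA_j$ and $L_K^2\ge2A_1^2+6(A_2^2+A_3^2+A_4^2)$. So its constants satisfy $L_K\ge L_f$, by the Cauchy–Schwarz inequality.

Multiplying the last two bounds in (2) gives $(\alpha L_fL_y)^2\le9r^3/32\le\theta^2/384$. Together with (3), this shows that the hypotheses of Theorem 1(b) imply those of Theorem 1(a).

**SVR-INTERACT.** The proof in [1] also applies $L_K$ to the sampled inner gradients, so we take $L_K\ge L_g$. Its coefficient $C_3'$ equals its coefficient $C_3$, which is controlled by $\alpha\le9r^2mw/L_f^2$. Its Theorem 2 prints this condition with $1/w$ in place of $w$, and we restore $w$.

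Its other conditions imply $\beta\le\min\{\frac1{\mu_g+L_g},\frac{\mu_g}{768L_K^2}\}$ and

$$\alpha\le\min\Big\{\frac{\delta^2}4,\ \frac{\delta^2}{128L_K^2},\ \frac{r(1+r)\delta^2}{512L_y^2L_K^2\beta(\mu_g+L_g)},\ \frac{2r}{1+r},\ \frac1{m\delta}\Big\}.$$

Our condition on $\beta$ follows at once. Multiplying the first bound on $\alpha$ by the second, and then by the third, gives $\alpha kL_K\le(\frac1{22}+\frac1{150})\delta^2<\delta^2/18$.

Since $r\le\frac r{\beta(\mu_g+L_g)}\le\frac{\mu_g}{3L_g}$, the product of the third and fourth bounds gives $\alpha L_KL_y\le\mu_g/(48L_g)$. As above, $\alpha L_fL_y\le\theta/19$. Hence $\alpha L'L_y\le\theta/19+\theta/16<\theta/5$, as Theorem 2 requires.
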